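# Near-optimal execution time of distributed strongly convex finite-sum optimization with directed and sparsified communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a distributed system can minimize an $\ell_2$-regularized average of $r$ smooth convex losses, for condition number $\kappa$ above an absolute constant and relative accuracy $\varepsilon\le1/\kappa$. Any pattern of computations and messages, whether directed, time-varying or asynchronous, defines a partial order on the gradient evaluations. We show that one combinatorial parameter of this order determines the attainable value of $\log(1/\varepsilon)$ up to logarithmic factors, when the pattern is known in advance and every node can read every sample. All our lower bounds are for high dimension. They allow randomization, unrestricted messages and derivatives of any order.

For a strongly connected network with $n$ nodes, $m=r/n$, link delay $\tau$ and diameter at most $2m/\tau$, the optimal time is $m+\sqrt{\kappa m/n}+\sqrt{\kappa\tau}$ up to polylogarithmic factors. On undirected networks it is attained from a random partition of the data, without replication. This improves polynomially on earlier bounds. We deduce a near-optimal number of nodes for every undirected network and, for bounded degree, the price of unidirectional and bidirectional random sparsification.

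**Keywords:** Distributed optimization, Execution time, Communication sparsification, Variance reduction, Lower bounds

## 1 Introduction

Distributed methods are usually analysed by counting iterations, but they are used in order to save time. Fodor et al. [1] examined this gap on a computer cluster. They scattered a data set over the nodes and timed first and second order methods whose links were activated at random, in one or in both directions. Their measurements raise questions that no comparison of particular methods can settle. What is the shortest possible execution time? How many nodes are worth using? How much communication can be dropped, and does its direction matter?

This paper answers these questions, up to polylogarithmic factors, for regularized smooth convex losses in high dimension. One principle underlies the answers. A direction in which only a fraction $1/j^2$ of the samples have curvature is invisible to batches much smaller than $j^2$, but it needs attention only once in $j$ accelerated steps. So *any $j$ consecutive steps must enclose about $j^2$ gradient evaluations, at all scales $j$ at once*, up to the scale of a full gradient.

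Theorem 2.1 shows that this requirement is necessary on every communication pattern, and sufficient when the pattern is known and the data are shared. Theorem 2.2 evaluates it on networks. If a gradient takes one time unit, a link takes $\tau$ units, and the diameter $D$ satisfies $\tau D\le2m$, the optimal time is

$$\mathcal T=m+\sqrt{\kappa m/n}+\sqrt{\kappa\tau}. \tag{1}$$

The first two terms are the optimal sequential cost $r+\sqrt{r\kappa}$ divided by $n$. The third is the whole price of communication. It grows as the square root of the delay and does not involve the topology. Table 1 compares (1) with earlier bounds.

**Table 1** Execution times for $\tau D\le2m$. Earlier results are translated to the present model, and logarithms are omitted.

| Method | Data | Time |
|---|---|---|
| Decentralized variance reduction [4, 5] | any partition | $m+\sqrt{\kappa m}+\tau\sqrt{\kappa/\text{spectral gap}}$ |
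| One working node between full gradients [6, 7] | partition and extra random samples | $m+\sqrt{\kappa m}$ |
| Minibatch Katyusha [8] | shared | $m+\sqrt{\kappa m/n}+\tau D\sqrt\kappa$ |
| This paper, upper bound | shared, or random partition if undirected | $\mathcal T$ |
| This paper, lower bound | even if shared | $\mathcal T$ |

Subsection 2.1 sets up the models and Subsection 2.2 the algorithm. Subsection 2.3 treats general patterns, and Subsection 2.4 treats networks and partitioned data. Section 3 discusses graph types, scaling and sparsification, and Section 4 concludes.

### 1.1 Related work

The trade-off between communication and computation, and the resulting best number of nodes, were studied for dual averaging in [2]. For worst-case partitions, optimal rates are given in [3] and, for finite sums, in [4, 5]. There the two costs are bounded separately and added, and the speed-up is only $\sqrt n$ for large $\kappa$. Hendrikx et al. [4] note that their method gains nothing from replicated data.

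Lee et al. [6] obtain a nearly optimal number of rounds on a star with randomly allocated data. They ask when running time and communication can be optimal together, and answer for $\kappa$ polynomially smaller than $m$. Jin et al. [7] show how to reuse one random sample throughout an accelerated method.

Describing a parallel algorithm by a dependency graph is due to Woodworth et al. [9], whose general lower bounds for stochastic optimization use the size and the depth of the graph. For intermittent communication with single-use stochastic gradients, the better of a minibatch method and a single-node method is optimal [10]. For finite sums, (1) can be polynomially smaller than the cost of both. Optimal times or worker counts are also known for stochastic problems on networks [11–13] and for nonconvex finite sums without link delays [14]. We know of no earlier characterization for strongly convex finite sums on general patterns.

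Several ingredients are borrowed. Nested snapshots appear in [15], and pulling iterates towards a snapshot appears in [8, 16]. The hard functions build on Nesterov's chain [17], the hidden directions of [18], and the random allocation of links in [6]. For partitioned data we use an accelerated proximal point loop [19], the noise argument of [7], and a variant of the sampling device of [6]. The new elements are the thick chains defined below, an accelerated method that serves all scales with logarithmic overhead, and a single function that is hard at all scales.

## 2 Methods

### 2.1 Optimization and network models

The problem is

$$\min_{x\in\mathbb R^s} f(x):=\frac1r\sum_{i=1}^r\phi_i(x)+\frac\mu2\|x\|^2. \tag{2}$$

Each $\phi_i$ is convex with $L$-Lipschitz gradient, and $\kappa=L/\mu$. An algorithm knows $L$, $\mu$ and a bound $R\ge\|x^*\|$ on the minimizer, and it may use a common random seed. It *succeeds* if its output satisfies $\|\hat x-x^*\|\le\varepsilon R$.

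A query is a pair $(i,x)$. Our algorithms use only $\nabla\phi_i(x)$. In the lower bounds the answer is the germ of $\phi_i$ at $x$, which contains every derivative that exists there. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Patterns.** A *pattern* is a finite nonempty partially ordered set $(P,\prec)$ of events. One query is made at each event $e$, and it may depend on the answers at all events $e'\prec e$. The output may depend on all answers. Put

$$(e,e']=\{g: e\prec g\preceq e'\},\qquad \mathrm{Vol}(e,e')=|(e,e']|,\qquad w=\big\lceil\sqrt{\min\{r,\kappa\}}\big\rceil .$$

A chain $e_0\prec\dots\prec e_\ell$ is *thick* if, whenever the indices are in range,

$$\mathrm{Vol}(e_i,e_{i+j})\ge j^2\quad(1\le j<w),\qquad \mathrm{Vol}(e_i,e_{i+w})\ge r. \tag{3}$$

The *effective depth* $\ell(P)$ is the largest length $\ell$ of a thick chain.

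**Networks.** Let $G$ be a strongly connected directed graph with $n\ge2$ nodes and diameter $D$, and let $m=r/n$. Each node makes one query per time slot. A message crosses a link in $\tau\ge1$ slots, where $\tau$ is an integer. Other operations are free. The events are pairs (node, slot), with

$$(u,t)\prec(v,t')\iff t'>t+\tau\,\mathrm{dist}(u,v).$$

One node gives the output at time $T$, and $P$ consists of the events whose answers can reach it by then.

The data are *shared* if every node may query every sample. They are *randomly partitioned* if there are $r$ storage positions, $\lfloor m\rfloor$ or $\lceil m\rceil$ per node, filled by a uniformly random bijection, and each node queries only its own positions. A lower bound for shared data also holds for randomly partitioned data.

### 2.2 Algorithmic framework

Let $F=\frac1r\sum_i\psi_i$ be $\lambda$-strongly convex, with each $\psi_i$ convex and $L'$-smooth. Fix $W=2^H$ with $H\ge1$, and set

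$$\gamma=\tfrac12\sqrt{\lambda/L'},\qquad \theta_j=2^{-j-1}\ \ (j<H),\qquad\theta_H=2^{-H},\qquad B_j=48\cdot4^j .$$

The weights $\theta_0,\dots,\theta_H$ sum to one. The *windows of level $j$* are the sets $\{a2^j+1,\dots,(a+1)2^j\}$, $a\in\mathbb Z$. At step $k$, let $\bar y_j$ and $\bar z_j$ be the averages of the iterates $y$ and $z$ over the level-$j$ window preceding the one that contains $k$.

**Algorithm 1** One pass of the multilevel method

**Require:** a starting point $x^0$ and a multiple $U$ of $W$. Set $y^k=z^k=x^0$ for $k\le0$.

For $k=1,\dots,U$:

1. Put $x^k=\sum_{j=0}^H\theta_j\big(\gamma\bar z_j+(1-\gamma)\bar y_j\big)$. Write $\hat y_0=x^k$ and $\hat y_j=\bar y_j$ for $j\ge1$.
2. If $k$ starts a window of level $H$, compute $g_H=\nabla F(\hat y_H)$.
3. For every $j<H$ such that $k$ starts a window of level $j$, draw a batch $S_j$ of $B_j$ independent uniform indices and compute
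$$g_j=\frac1{B_j}\sum_{i\in S_j}\big(\nabla\psi_i(\hat y_j)-\nabla\psi_i(\hat y_{j+1})\big).$$
4. Keep the other $g_j$ unchanged, put $g=\sum_{j=0}^Hg_j$, and set
$$y^k=x^k-\frac{g}{2L'},\qquad z^k=\sum_{j=0}^H\theta_j\bar z_j-\frac{g}{2L'\gamma}.$$

**Return** $x^+=\frac1U\sum_{k=1}^Uy^k$.

### 2.3 Convergence analysis

The following is assumed in the rest of the paper.

**Assumption 2.1.** *We have $r\ge2$, $\kappa\ge4800$ and $0<\varepsilon\le1/\kappa$.*

**Theorem 2.1.** *Let Assumption 2.1 hold, and let every sample be available at every event.*

*(a) If $\ell(P)\ge C\sqrt\kappa\,\log^2 r\,\log(1/\varepsilon)$, then some first order algorithm on $P$ succeeds on every instance with probability at least $1-\varepsilon$.*

*(b) Let $M\ge1$ and $s\ge C\varepsilon^{-4}\log(2M)$. There is a random instance of (2) on which every algorithm succeeds with probability at most $1/4$, on every pattern with $|P|\le M$ and*

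$$\ell(P)+1\le\frac{c\sqrt\kappa\,\log(1/\varepsilon)}{\log r\,\log(2M)}.$$

Thus the number of correct digits is $\ell(P)/\sqrt\kappa$, up to logarithmic factors. For a total order this recovers the sequential complexity $r+\sqrt{r\kappa}$ of [8, 18], again up to logarithms. We first analyse Algorithm 1.

**Lemma 2.2.** *Let $\Delta=F-\min F$. If $U\ge3(H+2)\sqrt{L'/\lambda}$, then $E\Delta(x^+)\le\frac12\Delta(x^0)$.*

*Proof.* Let $u$ minimize $F$. Fix a step $k$ and put

$$\beta(v)=F(v)-F(x^k)-\langle\nabla F(x^k),v-x^k\rangle\ge0 .$$

We have $y^k=\gamma z^k+(1-\gamma)\sum_j\theta_j\bar y_j$ and $y^k-x^k=\gamma\sum_j\theta_j(z^k-\bar z_j)$. Smoothness, convexity and $L'\gamma^2=\lambda/4$ give

$$\Delta(y^k)\le(1-\gamma)\sum_j\theta_j\big(\Delta(\bar y_j)-\beta(\bar y_j)\big)+\gamma\langle\nabla F(x^k),z^k-u\rangle+\frac\lambda8\sum_j\theta_j\|z^k-\bar z_j\|^2. \tag{4}$$

The update of $z^k$ gives the identity

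$$\gamma\langle g,z^k-u\rangle=\frac\lambda4\sum_j\theta_j\big(\|\bar z_j-u\|^2-\|z^k-u\|^2-\|z^k-\bar z_j\|^2\big). \tag{5}$$

Write $\nabla F(x^k)=g-\sum_{j<H}\zeta_j$, where $\zeta_j=g_j-\nabla F(\hat y_j)+\nabla F(\hat y_{j+1})$. The points $\hat y_j,\hat y_{j+1},\bar z_j$ are constant on the current level-$j$ window and are determined before $S_j$ is drawn. Hence $E\langle\zeta_j,\bar z_j-u\rangle=0$, and Young's inequality gives

$$-\gamma E\langle\zeta_j,z^k-u\rangle\le\frac{\lambda\theta_j}8E\|z^k-\bar z_j\|^2+\frac{E\|\zeta_j\|^2}{2L'\theta_j}. \tag{6}$$

For all $v$ we have the standard inequality $\frac1r\sum_i\|\nabla\psi_i(v)-\nabla\psi_i(x^k)\|^2\le2L'\beta(v)$. Therefore

$$E\|\zeta_j\|^2\le\frac1{B_j}E\,\frac1r\sum_i\|\nabla\psi_i(\hat y_j)-\nabla\psi_i(\hat y_{j+1})\|^2\le\frac{4L'}{B_j}E\big[\beta(\hat y_j)+\beta(\hat y_{j+1})\big].$$

The second inequality holds pointwise, so the dependence of $x^k$ on $S_j$ is harmless.

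Since $B_j=12/\theta_j^2$, $\beta(\hat y_0)=0$ and $\theta_{j-1}\le2\theta_j$, the last terms of (6) sum to at most $\frac12\sum_j\theta_jE\beta(\bar y_j)$. As $\gamma\le\frac12$, combining (4)–(6) yields

$$E\Big[\Delta(y^k)+\frac\lambda4\|z^k-u\|^2\Big]\le\sum_j\theta_jE\Big[(1-\gamma)\Delta(\bar y_j)+\frac\lambda4\|\bar z_j-u\|^2\Big].$$

Now sum over $k$. By convexity, the sum of the values $\Delta(\bar y_j)$ is at most $2^j\Delta(x^0)+\sum_{k=1}^U\Delta(y^k)$, and likewise for the squared distances. Since $\sum_j\theta_j2^j=(H+2)/2$,

$$\gamma\sum_{k=1}^UE\Delta(y^k)\le\frac{H+2}2\Big(\Delta(x^0)+\frac\lambda4\|x^0-u\|^2\Big)\le\frac{3(H+2)}4\Delta(x^0).$$

Divide by $\gamma U$ and use convexity once more. □

We next construct the hard instance. By rescaling, we may take

$$L=300,\qquad\mu=300/\kappa,\qquad\alpha=4\sqrt\mu\le1,\qquad R=2/\sqrt\alpha .$$

Let $W\ge2$ be the smallest power of two with $W\ge w$. For powers of two $a\le W$, put $b(a)=a^2$ if $a<W$, and $b(W)=r$. This function is nondecreasing. Given $K\ge1$, set $\omega_{K+1}=0$ and $y^*_0=1$, and define for $1\le k\le K$

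$$b_k=b(\gcd(k,W)),\qquad\omega_k=\min\{\sqrt{b_k},1/\alpha\},\qquad c_k=\omega_k+\omega_{k+1},\qquad\pi_k=\frac{\lfloor r/b_k\rfloor}r,$$

$$\delta_k=\frac{\alpha b_k}{\omega_k},\qquad y_k^*=\frac{y_{k-1}^*}{1+\delta_k},\qquad J_k=\mu\sum_{l=k}^Kc_ly_l^*,\qquad\eta_k=\delta_ky_k^*-\frac{J_k}{\pi_k\omega_k}.$$

Note that $\omega_k\ge1$ and $1/(2b_k)\le\pi_k\le1/b_k$.

*Link $k$* consists of a uniformly random set $O_k$ of $\pi_kr$ samples and a random unit vector $u_k$. The vector has independent uniform entries $\pm s_0^{-1/2}$ on the $k$-th block of $s_0$ coordinates, and zeros elsewhere. All these choices are independent.

Put $y_0(x)=1$ and $y_k(x)=\langle u_k,x\rangle/\sqrt{c_k}$. For $0\le l\le K$ let

$$h_i^l(x)=\sum_{k\le l:\ i\in O_k}\frac{\omega_k}2\big(y_{k-1}(x)-y_k(x)-\eta_k\big)_+^2,\qquad\phi_i^l=h_i^l+\Theta(V-h_i^l).$$

Here $V(x)=3(\|x\|^2-R^2)$. The function $\Theta(t)$ equals $0$ for $t\le0$, $t^2/(2R^2)$ on $[0,R^2]$, and $t-R^2/2$ for $t\ge R^2$. The losses are $\phi_i=\phi_i^K$.

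**Lemma 2.3.** *For every realization of the links:*

*(a) $\eta_k\ge\alpha y_K^*/2$, and $\log(1/y_K^*)\le C_0K\log r/\sqrt\kappa$ for an absolute constant $C_0$.*

*(b) Each $\phi_i^l$ is convex and $300$-smooth, and equals $V-R^2/2$ where $\|x\|\ge2R$.*

*(c) The minimizer of (2) is $x^*=\sum_k\sqrt{c_k}\,y_k^*u_k$, and $\|x^*\|\le R$.*

*Proof.* (a) We have $\delta_l\ge\alpha\omega_l$ and $\alpha\omega_l\le1$. So $y^*_{l-1}-y^*_l$ is at least $\alpha\omega_ly^*_l$, and also at least $\alpha\omega_ly^*_{l-1}/2$. Telescoping gives

$$\sum_{l=k}^Kc_ly_l^*=\omega_ky_k^*+\sum_{l=k+1}^K\omega_l(y_{l-1}^*+y_l^*)\le\frac{4y_k^*}\alpha. \tag{7}$$

Hence $J_k/(\pi_k\omega_k)\le8\mu\alpha^{-2}\delta_ky_k^*=\delta_ky_k^*/2$, which proves the bound on $\eta_k$.

Next, $1+\delta_k\le(1+\alpha\sqrt{b_k})^2$. The indices not divisible by $W$ therefore contribute at most $2\alpha K\log_2W$ to $\sum_k\log(1+\delta_k)$. The others contribute at most $(2K/W)\log(1+\alpha\sqrt r)$. This is at most $2\alpha K$ if $r\le\kappa$, and at most $2K\log(1+\sqrt r)/\sqrt\kappa$ otherwise. Since $\alpha=\sqrt{4800/\kappa}$, the claim follows.

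(b) Write $h=h_i^l$. Its second derivative in a direction $v$ is at most

$$2\sum_k(\omega_k+\omega_{k+1})\langle u_k,v\rangle^2/c_k\le2\|v\|^2 .$$

Only link 1 can be active at the origin, and $\omega_1=1$, so $h(0)\le\frac12$ and $\|\nabla h(0)\|\le1$. Thus $h(x)\le\frac32\|x\|^2+1$ and $\|\nabla h(x)\|\le2\|x\|+1$.

For $\|x\|\ge2R$ it follows that $V-h>R^2$, so $\phi_i^l=V-R^2/2$ there. For $\|x\|\le2R$ we have $\|\nabla V-\nabla h\|\le17R$. The gradient of $\phi_i^l$ is locally Lipschitz, and almost everywhere

$$\nabla^2\phi_i^l=(1-\Theta')\nabla^2h+\Theta'\nabla^2V+\Theta''(\nabla V-\nabla h)(\nabla V-\nabla h)^T .$$

The eigenvalues of this matrix lie in $[0,6+17^2]$.

(c) By (7), the stated point has squared norm at most $4/\alpha=R^2$. Hence $V\le0$ and $\nabla\phi_i=\nabla h_i^K$ at that point. There the derivative of $f$ in the coordinate $y_k$ is $-J_k+J_{k+1}+\mu c_ky_k^*=0$, with $J_{K+1}=0$. The derivatives orthogonal to all $u_k$ vanish too. □

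**Lemma 2.4.** *Let $y_K^*\ge\sqrt\varepsilon$, $|P|\le M$, $s_0\ge C\alpha^{-3}\varepsilon^{-1}\log(2KM)$ and $h=\lceil\log_2(16M^3)\rceil$. If $\ell(P)+1<K/(4h)$, every algorithm on $P$ succeeds with probability at most $1/4$.*

*Proof.* Fix the algorithm's seed, and define an *ideal run* by induction along $\prec$. Let $l^-(e)$ be the largest level of an event preceding $e$, or $0$ if there is none. Suppose the query at $e$ is $(i,x)$. If $k=l^-(e)+1\le K$ and $i\in O_k$, then $e$ *discovers* link $k$ and has level $l(e)=k$. Otherwise $l(e)=l^-(e)$. The ideal answer is the germ of $\phi_i^{l(e)}$ at $x$.

Induction along $\prec$ gives two facts.

- If $l^-(e)<k$, the query at $e$ is the same as in the ideal run with links $k,\dots,K$ deleted. That run depends only on links $1,\dots,k-1$. The same applies to the output if all levels are below $k$.
- Whether $e$ discovers link $k$ depends only on links $1,\dots,k$.

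*Step 1: success requires the discovery of link $K$.* Let $\beta=\alpha y_K^*/4$. Consider an ideal query point or output $x$, and an index $k$. Call the pair bad if all preceding levels are below $k$, $\|x\|\le2R$ and $|\langle u_k,x\rangle|\ge\beta$. By the first fact and Hoeffding's inequality, this has probability at most $2\exp(-s_0\beta^2/(8R^2))$. By the choice of $s_0$, there is no bad pair with probability at least $7/8$.

Suppose that there is no bad pair. At a query with $\|x\|\le2R$, the terms of all links $k\ge l^-(e)+2$ vanish near $x$, because $|y_{k-1}(x)-y_k(x)|<2\beta\le\eta_k$. At a query with $\|x\|>2R$, Lemma 2.3(b) applies. So all ideal answers are correct, and the real run equals the ideal one.

If link $K$ is not discovered, then either $\|\hat x\|>2R$, or $\|\hat x-x^*\|\ge y_K^*-\beta\ge\frac34\sqrt\varepsilon$. Both cases are failures, since $R=(\kappa/300)^{1/4}\le\varepsilon^{-1/4}/4$.

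*Step 2: small intervals contain few discoveries.* Fix a set $Z$ of events and condition on links $1,\dots,k-1$. By the first fact, a discovery of link $k$ in $Z$ requires $O_k$ to meet a fixed set of at most $|Z|$ samples. This has probability at most $|Z|/b_k$.

Let $a\le W$ be a power of two, let $|Z|\le b(a)/2$, and take $h$ consecutive multiples of $a$ in $[1,K]$. Each of them has $b_k\ge b(a)$. By the second fact and successive conditioning, all of them are discovered in $Z$ with probability at most $2^{-h}$.

We may assume $K\le M$, since otherwise link $K$ cannot be discovered. There are at most $M^2$ intervals $(e,e']$ and at most $2K$ such lists of multiples. So with probability at least $7/8$, for every $a$, every interval in which $h$ consecutive multiples of $a$ are discovered has volume greater than $b(a)/2$.

*Step 3: the discoveries form a thick chain.* Suppose the conclusion of Step 2 holds and link $K$ is discovered. Tracing levels backwards gives events $d_1\prec\dots\prec d_K$ such that $d_k$ discovers link $k$. Put $e_i=d_{1+4hi}$ for $0\le i\le\lfloor(K-1)/(4h)\rfloor$.

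Let $j\le w$, and let $a$ be the smallest power of two with $a\ge j$. The set $(e_i,e_{i+j}]$ contains two disjoint intervals, each containing $2hj$ consecutive events $d_k$. Each of them includes the discoveries of $h$ consecutive multiples of $a$. Hence $\mathrm{Vol}(e_i,e_{i+j})>b(a)$.

Now $b(a)\ge j^2$ for $j<w$, and $b(a)=r$ for $j=w$. So the chain is thick and $\ell(P)+1\ge K/(4h)$, contrary to the hypothesis. The algorithm therefore fails with probability at least $3/4$. □

*Proof of Theorem 2.1.* (a) Use Algorithm 1 with $\psi_i=\phi_i+\frac\mu2\|\cdot\|^2$, and let $W=2^H$ be the smallest power of two with $W\ge w$. Lemma 2.2 applies with some $U\le CH\sqrt\kappa$.

Execute the gradient computations one after another along a thick chain. If a list of queries is determined by the answers at events $\preceq e_i$, it can be distributed over $(e_i,e_{i+j}]$. Its answers are then known at every event after $e_{i+j}$.

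By (3), a full gradient takes $w$ steps of the chain. A level-$j$ batch consists of $96$ groups of $4^j$ queries, and each group takes $2^j<w$ steps. One pass thus takes at most $(96H+1)U\le C\sqrt\kappa\log^2r$ steps.

After $N$ passes from the origin, $E\|x-x^*\|^2\le(\kappa+1)2^{-N}R^2$. This is at most $\varepsilon^3R^2$ for some $N\le C\log(1/\varepsilon)$, and Markov's inequality finishes the proof.

(b) Take $K=\lfloor\sqrt\kappa\log(1/\varepsilon)/(2C_0\log r)\rfloor$. If $K=0$, the hypothesis is vacuous for small $c$. Otherwise $y^*_K\ge\sqrt\varepsilon$ by Lemma 2.3(a), and Lemma 2.4 applies for small $c$. The dimension used is $Ks_0\le C\varepsilon^{-4}\log(2M)$, because $\kappa\le1/\varepsilon$. □

### 2.4 Implementation on a network

Put $\Lambda=\log(nrs/\varepsilon)$. Below, "time $T$ is necessary" refers to algorithms that succeed with probability at least $3/4$ on every instance, in dimension $s\ge C\varepsilon^{-4}\log(nr/\varepsilon)$, even with shared data.

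**Theorem 2.5.** *Let Assumption 2.1 hold, let $\tau D\le2m$, and let $\mathcal T$ be given by (1).*

*(a) Time $c\mathcal T/\Lambda^2$ is necessary.*

*(b) With shared data, time $C\mathcal T\Lambda^3$ suffices for success with probability $1-\varepsilon$.*

*(c) If $G$ is undirected and the data are randomly partitioned, time $C\mathcal T\Lambda^5$ suffices for success with probability $1-\varepsilon$. Messages carry at most two vectors. In breadth-first order, the $i$-th node, $i\ge2$, takes part in at most $C\mathcal T\Lambda^5\big(\frac1{i\tau}+\frac1m\big)$ request-and-reply exchanges.*

Part (c) needs two lemmas. A node cannot keep supplying fresh samples, so the first lemma shows that one list of batches can be used throughout. The second shows that this list can be found near a single node.

**Lemma 2.6.** *Let $32\le W=2^H\le r$. Let $\mathcal S$ be the list of batches for $N=\lceil C\Lambda\rceil$ passes of Algorithm 1 with $U=W$. Problem (2) can be solved with probability at least $1-\varepsilon/2$ by running these $N$ passes $Q\le C\Lambda(1+\sqrt\kappa H/W)$ times, always with the same $\mathcal S$.*

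*Proof.* Put $\nu=18L(H+2)^2/W^2\le L$. Let $\Pi(y)$ minimize $f+\frac\nu2\|\cdot-y\|^2$. This problem has $L'/\lambda\le2L/\nu$, so Lemma 2.2 applies with $U=W$. Let $A_{\mathcal S}(y)$ be the result of $N$ passes started at $y$. Since $\|y-\Pi(y)\|\le\|y-x^*\|$, every fixed $y$ satisfies

$$E\|A_{\mathcal S}(y)-\Pi(y)\|\le r\,2^{-N/2}\|y-x^*\|. \tag{8}$$

The Moreau envelope of $f$ has gradient $\nu(y-\Pi(y))$ and minimizer $x^*$. It is $\nu$-smooth and $(\nu/\chi)$-strongly convex, where $\chi=1+\nu/\mu$. Starting from $x_0=y_0=0$, with independent standard Gaussian vectors $Z_t$, iterate

$$x_{t+1}=A_{\mathcal S}(y_t)+\sigma Z_t,\qquad y_{t+1}=x_{t+1}+\frac{\sqrt\chi-1}{\sqrt\chi+1}(x_{t+1}-x_t).$$

Compare this with the reference process in which $\Pi$ replaces $A_{\mathcal S}$. That process is the accelerated gradient method on the envelope, with gradient errors of norm $\nu\sigma\|Z_t\|$. The bound for inexact gradients in [20, Proposition 4], converted to distances by strong convexity, states that

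$$\|x_t-x^*\|\le\sqrt{2\chi}\,(1-\chi^{-1/2})^{t/2}R+2\chi\sigma\sum_{l<t}\|Z_l\| .$$

Take $Q=\lceil C\sqrt\chi\Lambda\rceil$ and $\sigma=\varepsilon^2R/(16\chi Q\sqrt s)$. The reference process then has $E\|x_Q-x^*\|\le\varepsilon^2R/4$, so it fails with probability at most $\varepsilon/4$. It also satisfies $E\|y_t-x^*\|\le C\sqrt\chi R$.

Two Gaussians with covariance $\sigma^2I$ and means $a,b$ are within total variation distance $\|a-b\|/\sigma$. Couple the two processes step by step. For fixed $\mathcal S$, their total variation distance is at most

$$\sigma^{-1}\sum_{t<Q}E\|A_{\mathcal S}(y_t)-\Pi(y_t)\|,$$

where $y_t$ is taken from the reference process. That process is independent of $\mathcal S$. Averaging over $\mathcal S$ and using (8) gives the bound $CQr2^{-N/2}\sqrt\chi R/\sigma$, which is at most $\varepsilon/4$ by the choice of $N$. □

Now let $G$ be undirected, number its nodes in breadth-first order, and put $\Gamma=\sqrt\tau+\sqrt{m/n}$. Thus $\mathcal T=m+\sqrt\kappa\,\Gamma$.

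**Lemma 2.7.** *Let $32\le W\le m/(C_1\Lambda^2\Gamma)$ for a large absolute constant $C_1$, and put $n_j=\min\{n,\lceil2^j/\sqrt\tau\rceil\}$. On randomly partitioned data, the list $\mathcal S$ can be realized, with its correct distribution and without moving data, so that every level-$j$ batch is stored on the first $n_j$ nodes. With probability at least $1-\varepsilon/2$, for all $j$, no node holds more than $C(2^j\Gamma+\Lambda)$ draws of any level-$j$ batch.*

*Proof.* Draw $\mathcal S$ from the common seed as a list of abstract labels in $\{1,\dots,r\}$. Process the batches in order of increasing level. Deal the draws of a level-$j$ batch cyclically to the first $n_j$ nodes. When a label appears for the first time, attach it to a free storage position of the node to which it is dealt.

Since $2^j/n\le m/(n\Gamma)\le\Gamma$, we have $\lceil B_j/n_j\rceil\le C2^j\Gamma$. So each node is dealt at most $CNHW\Gamma\le\lfloor m\rfloor$ draws in total, and free positions never run out. Attach the unused labels to the remaining positions in a fixed order. As $n_j$ is nondecreasing, each level-$j$ batch lies on the first $n_j$ nodes.

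The partition is a uniform bijection from positions to samples, independent of $\mathcal S$. The induced bijection from labels to samples is therefore also uniform and independent of $\mathcal S$. Conditionally on it, the draws are independent uniform samples, as required.

Given the earlier draws, a draw hits a label already attached to a given node with probability at most $m/r=1/n$. So the load of that node in a batch is stochastically at most $\lceil B_j/n_j\rceil+\mathrm{Bin}(B_j,1/n)$. Chernoff's inequality and a union bound over nodes and batches finish the proof. □

*Proof of Theorem 2.5.* (a) We may assume $T\le3r\sqrt\kappa$, since $\mathcal T$ is at most this large. Theorem 2.1(b) with $M=nT$ gives

$$\ell+1\ge c\sqrt\kappa/\Lambda^2,\qquad\ell=\ell(P). \tag{9}$$

At least $r/2$ queries are also needed. To see this, let one uniformly chosen loss be the linear function $\pm r\mu Rx_1$, with a uniform sign, and let the others be zero. The run on all-zero losses misses the chosen sample with probability at least $1-|P|/r$. In that case the output is correct for at most one sign. Hence $|P|\ge r/2$ and $T\ge m/2\ge\tau/4$.

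If every $j$ consecutive steps of a longest thick chain last at least $t$ slots, then $T\ge\lfloor\ell/j\rfloor t$, and so

$$T+t\ge(\ell+1)t/j. \tag{10}$$

An interval of volume at least $r$ lasts at least $m$ slots, so (10) holds with $(j,t)=(w,m)$. An interval shorter than $\tau$ slots lies on one node and has volume below $\tau\le r$. So (10) also holds with $(j,t)=(\lceil\sqrt\tau\rceil,\tau)$. Together with (9), these two cases give the claim.

(b) Let $v_0,\dots,v_D$ be a shortest path between two nodes at distance $D$. Put $a=\lceil\sqrt\tau\rceil$ and $b=\max\{a,\lceil w/n\rceil\}$. Place $e_i$ on the node $v_l$ with $l=\lfloor i/a\rfloor\bmod(D+1)$. Let the time from $e_{i-1}$ to $e_i$ be $2b$, increased by:

- $\tau$, if the chain advances along the path;
- $2\tau D$, if it returns from $v_D$ to $v_0$;
- a further $2\tau D+\lceil m\rceil$, if $w$ divides $i$.

Consider $j<w$ consecutive steps. If they contain no return, they visit at least $j/a$ nodes, and each of these has at least $2bj-1\ge bj$ events in the interval. If they contain a return, all $n$ nodes have that many events. In both cases the volume is at least $j^2$. Any $w$ consecutive steps give every node at least $m$ events. So the chain is thick.

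Since $w^2\le4r$, the average time per step is at most $C(\sqrt\tau+m/w)\le C\mathcal T/\sqrt\kappa$. Theorem 2.1(a) now gives the claim.

(c) Node 1 runs the method. It sends query points down the breadth-first tree, and partial sums of gradients travel back. A full gradient takes at most $\lceil m\rceil+2\tau D\le6m$ slots.

If $m<32C_1\Lambda^2\Gamma$, use the ordinary accelerated gradient method [17]. It needs $C\sqrt\kappa\Lambda\le C\Lambda^3\mathcal T/m$ full gradients, which proves the claim in this case.

Otherwise take the largest power of two $W$ allowed by Lemma 2.7, and apply Lemma 2.6. The first $n_j$ nodes form a subtree of depth at most $n_j-1\le2^j/\sqrt\tau$. Unless the load bound fails, a level-$j$ batch therefore takes at most $C(2^j\Gamma+\Lambda)$ slots, and a pass takes at most $C(HW\Gamma+W\Lambda)+6m\le Cm$ slots. The number of passes is

$$NQ\le C\Lambda^2\big(1+\sqrt\kappa\,\Lambda^3\Gamma/m\big)\le C\Lambda^5\mathcal T/m .$$

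Finally, node $i\ge2$ serves only the full gradient and the levels with $2^j>(i-1)\sqrt\tau$. This makes at most $1+2W/((i-1)\sqrt\tau)\le1+4m/(i\tau)$ exchanges per pass. □

## 3 Results and Discussion

### 3.1 Analysis of different graph types

As long as $\tau D\le2m$, rings, grids and complete graphs have the same optimal time, up to polylogarithmic factors. With shared data, so does a ring whose links work in one direction only. Hessians do not reduce this worst-case time, since the lower bound allows them.

The gain over earlier methods can be polynomial. On a star with $\kappa=r$ and $n=\tau=r^{1/3}$, formula (1) is of order $r^{2/3}$, which is a linear speed-up. Each earlier bound in Table 1 is of order at least $r^{5/6}$.

The schedule of Theorem 2.5(c) is very sparse. Divide time into rounds of $\tau$ slots. Up to logarithmic factors, the $i$-th node communicates in a fraction $1/i+\tau/m$ of them. The decreasing schedule of [1] is harmonic in the iteration counter, whereas this one is harmonic in the rank of the node.

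### 3.2 Analysis of scaling properties

The restriction on the diameter disappears if we may choose which nodes to use. Let $\rho(k)$ be the smallest radius of a ball containing at least $k$ nodes, and put

$$n^*=\max\{k\le n:\ k\tau\rho(k)\le r\}.$$

**Corollary 3.1.** *Let Assumption 2.1 hold, let $G$ be any connected undirected graph, and let $r\ge2\tau$. Put*

$$\mathcal T^*=\frac{r+\sqrt{r\kappa}}{n^*}+\sqrt{\kappa\tau}.$$

*Time $c\mathcal T^*/\Lambda^2$ is necessary, even if all $n$ nodes hold all the data. Time $C\mathcal T^*\Lambda^5$ suffices, with probability $1-\varepsilon$, after a random partition of the data over $n^*$ suitable nodes.*

*Proof.* We have $n^*\ge2$, and hence $\tau\le r/n^*$. Take the first $n^*$ nodes in breadth-first order from the centre of a best ball. They induce a graph of diameter at most $2\rho(n^*)$, to which Theorem 2.5(c) applies.

For the lower bound, consider any period shorter than $r/(2n^*)$. At most $n^*$ nodes can influence a given node within it, because either $n^*=n$ or $\tau\rho(n^*+1)>r/(n^*+1)$. Hence $|P|\ge r/2$ forces $T\ge r/(2n^*)$, and every interval of volume at least $r$ lasts at least $r/(2n^*)$ slots. Apply (9) and (10) as before. □

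So one node count is near-optimal for all $\kappa$ and $\varepsilon$ at once, and replicating the data saves only polylogarithmic factors. Its order is $\min\{n,(r/\tau)^{1/2}\}$ on ring lattices of fixed degree, $\min\{n,(r/\tau)^{2/3}\}$ on square grids, and $\min\{n,r/\tau\}$ on complete graphs. This quantifies the expectation in [1] that a faster network makes more nodes useful.

### 3.3 Analysis of the effects of communication sparsification

Consider the activation rules of [1] on a connected undirected graph of maximum degree $d$. An iteration lasts $\tau$ slots. At the end of iteration $k$, node $i$ receives a message from its neighbour $j$ only if $\xi_{ij}^k=1$, and it can forward that message in later iterations.

The variables $z_i^k$ are independent Bernoulli$(p_k)$. The unidirectional rule is $\xi_{ij}^k=z_j^k$, and the bidirectional rule is $\xi_{ij}^k=z_i^kz_j^k$. Put $q_k=p_k$ in the first case and $q_k=p_k^2$ in the second.

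**Corollary 3.2.** *Let Assumption 2.1 hold.*

*(a) Let $q_k=q$, and put $\mathcal T_q=m+\sqrt{\kappa m/n}+\sqrt{\kappa\tau/q}$. If $\tau/q\le m$, time $c\mathcal T_q/(d\Lambda^3)$ is necessary. If $\tau D/q\le m$, time $C\mathcal T_q\Lambda^6$ suffices on randomly partitioned data, with probability $1-2\varepsilon$.*

*(b) Let $p_k=1/(k+1)$ and $\kappa\ge Crd^2\Lambda^6$. Under either rule, time $c\sqrt{r\kappa}/\Lambda^2$ is necessary.*

*Proof.* For the upper bound, run the method of Theorem 2.5(c) for the delay $\lceil\tau/q\rceil$, slowed down by a factor $C\Lambda$. Offer each message on its link in $C\Lambda/q$ consecutive iterations. By a union bound, all messages arrive with probability at least $1-\varepsilon$. Neither acknowledgements nor advance knowledge of the activations is needed.

For the lower bounds, again assume $T\le3r\sqrt\kappa$, and put $\Sigma=\sum_{k\le T/\tau}q_k$. The expected number of time-respecting walks with $g$ hops is at most $n(d\Sigma)^g/g!$. So with probability at least $7/8$, every such walk has at most $6d\Sigma+\log_2(8n)$ hops.

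The random instance in Theorem 2.1(b) does not depend on the pattern. Success with probability $3/4$ therefore forces (9) to hold with probability at least $2/3$ over the activations. Fix a realization with both properties.

Cut a longest thick chain into pieces of $j$ steps, and suppose each piece has volume at least $t$. A piece either lasts at least $t$ slots or involves two nodes. In the second case it can be traversed by a time-respecting walk with at least one hop. Concatenating the walks gives

$$\frac{\ell+1}j\le\frac Tt+6d\Sigma+C\Lambda. \tag{11}$$

For (a), take $t=\tau/q$ and $j=\lceil\sqrt t\rceil$. As before, $T\ge m/2\ge t/2$, so the right side of (11) is at most $Cd\Lambda T/t$. With (9), this gives the last term of $\mathcal T_q$. The first two terms follow from (10).

For (b), take $(j,t)=(w,r)$ and note that $\Sigma\le C\Lambda$. Then (9) and (11) give $c\sqrt{\kappa/r}/\Lambda^2\le T/r+Cd\Lambda$. The hypothesis on $\kappa$ absorbs the last term. □

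For bounded degree and $\kappa\ge r$, linear speed-up thus survives down to $p\approx\tau n/m$ with unidirectional activation, but only down to $p\approx\sqrt{\tau n/m}$ with bidirectional activation. Both thresholds are up to polylogarithmic factors.

By (b), on sufficiently ill-conditioned problems the schedule $p_k=1/(k+1)$ permits at most a polylogarithmic speed-up over one node. That schedule did best in the experiments of [1]. There is no conflict, since those runs used particular data sets and stopped at a moderate tolerance for a penalized objective.

## 4 Conclusions

For regularized smooth convex finite sums in high dimension with shared data, the effective depth of a communication pattern determines its optimal convergence rate up to logarithmic factors. On networks with $\tau D\le2m$ this gives the time (1), which a random partition attains when the network is undirected. A near-optimal number of nodes and the price of random sparsification follow.

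The results concern a model that charges for oracle calls and link delays, and no cluster experiments are reported. The logarithmic factors are not sharp. It also remains open whether a random partition attains (1) on every strongly connected directed network with $\tau D\le2m$.
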